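\documentclass[runningheads]{llncs}
\usepackage{times,hyperref}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Long Run Selection of the Wrong Arm by the L2 Regularized Policy
Gradient for the Multi Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Long run selection of the wrong arm}
\institute{}
\maketitle

\begin{abstract}
The softmax policy gradient with an $L2$ penalty of coefficient $\gamma$ is
known to approach the maximizer of the regularized reward when $\gamma$ is
large, but this maximizer is a good policy only when $\gamma$ is small. We show
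that for small $\gamma$ the outcome is decided by the reward noise. For $k$
arms and a gap $\Delta$ between $k^{-1/2}$ and a constant, the transition is at
$\log(1/\gamma)\asymp(\log k)^2/\Delta$. Below this level we construct a bandit
on which every small constant step leads to a suboptimal arm with probability
close to one, even when starting at the maximizer, and no vanishing monotone
step schedule converges. Above it we prove convergence from any initial guess,
for all bandits with bounded rewards whose best arm has variance bounded below,
although spurious local maxima may still be present.
\end{abstract}

\section{Introduction}

The gradient bandit algorithm \cite[section 2.8]{sutton} is the simplest policy
gradient method, and an $L2$ penalty is the simplest way to regularize it.
Ani\c{t}a and Turinici \cite{at24} studied this combination for the Multi Armed
Bandit (MAB). They assume that the coefficient $\gamma$ exceeds the range of
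the mean rewards, and prove that the iterates approach the maximizer $H_*$ of
the regularized functional from any initial guess, for small constant steps and
for vanishing steps. They also prove that the optimal value tends to the best
mean reward as $\gamma\to0$. To combine the two statements one needs
convergence for small $\gamma$, which is also where their experiments succeed.

One may hope that the noise of a constant step, or of a slowly decreasing one,
removes the iterates from spurious local maxima. We determine when it does. For
$k$ arms with gap $\Delta$, convergence requires in the worst case
\[
\gamma\le\exp\big(-c\,(\log k)^2/\Delta\big),
\]
and this condition suffices with another constant $c$ (the precise hypotheses
are in corollary~\ref{cor}). The failure is not caused by a poor
initialization: in our example the algorithm leaves the global maximum and
settles on a worse arm.

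After a review of related work, section~\ref{sec:not} fixes the notations.
Section~\ref{sec:res} contains the counterexample, the matching convergence
result and an example with only three arms. Section~\ref{sec:disc} discusses
their scope, and the appendix proves a probabilistic lemma.

\subsection{Brief literature review}

The sequel \cite{at26} of \cite{at24} treats coefficients $\gamma_t$ that
decrease to zero; it does not cover a fixed small $\gamma$. Without penalty or
baseline, and for bounded rewards with distinct means, Mei et al.\ \cite{mei}
prove almost sure convergence to the best arm for every constant step. Baudry
et al.\ \cite{baudry} and Lattimore \cite{lattimore} show that the regret can
nevertheless be large if the step is too large. Our example borrows from
\cite{lattimore} its pattern of means: two close good arms and many bad ones.
The failure there is transient and disappears for small steps. Ours is
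permanent and occurs for all small steps.

The long run behavior of dynamics with small noise is the subject of the
Freidlin--Wentzell theory \cite{fw}. Azizian et al.\ \cite{azizian} adapted it
to stochastic gradient descent. They show that the iterates concentrate on the
minimizers of an energy that depends on the noise and need not single out the
global optimum. Thus the possibility of a wrong selection is known in general.
Our contribution is to prove that it occurs for the algorithm of \cite{at24}
and to locate the transition in terms of $k$, $\Delta$ and $\gamma$. The
theorems of \cite{azizian} require a Markov chain with nondegenerate noise,
while here the noise is degenerate and the baseline remembers the whole past.
We therefore prove the estimates that we need, by classical methods:
exponential supermartingales and changes of measure \cite{fw}, and the
comparison of an exit cost with an entrance cost as in Ellison \cite{ellison}.
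The logarithmic condition on decreasing steps comes from simulated annealing
\cite{hajek}.

\section{The $L2$ regularized softmax policy gradient and notations}
\label{sec:not}

Arm $a\in\{1,\dots,k\}$, $k\ge2$, has a reward law $\mu_a$ on $[0,1]$ with mean
$q_a$. Arm $1$ is the best, the gap is $\Delta=q_1-\max_{a\ne1}q_a>0$, and
$\sigma^2$ is the variance of $\mu_1$. For $H\in\R^k$ put $Z=\sum_ae^{H(a)}$
and
\[
\pi_a=\Pi_H(a)=\frac{e^{H(a)}}Z,\qquad V(H)=\sum_a\pi_aq_a,\qquad
\Lcal(H)=V(H)-\frac\gamma2\|H\|^2 .
\]
Then $\partial_aV=\pi_a(q_a-V)$. Starting from a deterministic $H_0$, the
algorithm of \cite{at24} draws $A_t\sim\Pi_{H_t}$ and $R_t\sim\mu_{A_t}$, and
sets
\begin{equation}\label{alg}
H_{t+1}=H_t+\rho_t\,g(H_t,\bar R_t;A_t,R_t),\quad
g(H,b;A,R)=(R-b)(e_A-\Pi_H)-\gamma H .
\end{equation}
Here $(e_a)$ is the canonical basis and the baseline $\bar R_t$ is the mean of
$R_0,\dots,R_{t-1}$, with $\bar R_0=0$. We denote by $\nu^0_H$ the law of
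$(A,R)$ at $H$, and by $\Fcal_t$ the history before $A_t$ is drawn. Throughout,
\[
n=\log k,\qquad \ell=\log(1/\gamma),\qquad
\Ocal_j=\{H:H(j)=\max_aH(a)\}.
\]

The steps are deterministic. They are either a constant $\rho\le1/\gamma$ or
\emph{admissible}, which means nonincreasing with $\rho_t\to0$ and
$\sum_t\rho_t=\infty$. The vector $(R-b)(e_A-\Pi_H)$ has zero sum and $1$-norm
at most $2$. Hence after a deterministic time the iterates remain in the
compact set
\[
K=\Big\{H:\|H\|_1\le3/\gamma,\ \Big|\sum_aH(a)\Big|\le1\Big\}.
\]
Since the $R_t-V(H_t)$ are bounded martingale differences,
\begin{equation}\label{lln}
\limsup_{t\to\infty}\bar R_t\le q_1\quad\text{almost surely.}
\end{equation}
The property under study is the conclusion of
\cite[proposition 1, items 1 and 3]{at24}: $\Lcal$ has a unique maximizer $H_*$
and, for constant steps $\rho$ and every $H_0$,
\begin{equation}\label{C}
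\lim_{\rho\to0}\ \limsup_{t\to\infty}\ \E\|H_t-H_*\|^2=0.\tag{C}
\end{equation}

\section{Theoretical results}\label{sec:res}

We begin with three lemmas. The first describes the critical points of $\Lcal$.

\begin{lemma}\label{lem:crit}
Assume $\gamma\le(\Delta/k)^{16}$.
\begin{enumerate}
\item Every critical point $x$ satisfies $\sum_ax(a)=0$, $x(1)>0$ and
\[
Z\le k/\gamma,\quad\max_ax(a)\le2\ell,\quad\|x\|_1\le4k\ell,\quad
\sum_ae^{x(a)}|q_a-V(x)|\le2k .
\]
\item $\Lcal$ has a unique maximizer $H_*$, and
$\Pi_{H_*}(1)\ge1-\sqrt\gamma/2$. The flow $\dot H=\nabla\Lcal(H)$ leaves
$\Ocal_1$ invariant and converges to $H_*$ uniformly on compact subsets of
$\Ocal_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Item 1}: A critical point solves
\begin{equation}\label{crit}
\gamma Z\,x(a)=e^{x(a)}(q_a-V(x)),\qquad a\le k.
\end{equation}
The right hand sides sum to zero, the first one is positive, and the negative
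ones are at least $-1$ because for them $x(a)<0$. Hence
$\gamma Z\|x\|_1=\sum_ae^{x(a)}|q_a-V(x)|\le2k$. If $\|x\|_1\ge2$ this gives
$Z\le k/\gamma$. Otherwise all $x(a)\le1$ and $Z\le ek\le k/\gamma$. Thus
$\max x\le2\ell$, and the zero sum gives $\|x\|_1\le4k\ell$.

\noindent{\bf Item 2}: From $k/\Delta\le\gamma^{-1/16}$,
$\ell\le(4/e)\gamma^{-1/4}$ and $\gamma\le2^{-16}$ we get
\begin{equation}\label{small}
4k\ell/\Delta<\gamma^{-1/2}.
\end{equation}
Maximizers exist by coercivity. They lie in $\Ocal_1$, since exchanging $H(1)$
with a larger coordinate increases $\Lcal$. At a critical point $x\in\Ocal_1$
we have $\pi_1\ge1/k$, so
$\Delta(1-\pi_1)/k\le\pi_1(q_1-V)=\gamma x(1)\le2\gamma\ell$. By \eqref{small},
$x$ belongs to $\{\pi_1\ge1-\sqrt\gamma/2\}$, which is convex because
$\log\pi_1$ is concave. On this set $V\ge q_a$ for $a\ne1$, and for $y\neq0$
\[
\nabla^2V(y,y)=\sum_a\pi_a(q_a-V)\langle e_a-\pi,y\rangle^2
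\le2(1-\pi_1)^3\|y\|^2<\gamma\|y\|^2 .
\]
So $\Lcal$ is strictly concave there, and $\Ocal_1$ contains exactly one
critical point $H_*$.

When $H(1)=H(a)$ the flow increases $H(1)-H(a)$ at the rate $\pi_1(q_1-q_a)>0$,
so $\Ocal_1$ is invariant. Limit points of a gradient flow are critical, hence
the flow tends to $H_*$. The convergence is uniform on compact sets because the
sets $\{\Lcal>\Lcal(H_*)-\delta\}$ are open, invariant and shrink to $H_*$.
\qed\end{proof}

Next we measure how hard it is to leave a region and to enter it. Fix a bound
$\bar b\in(q_1,1]$ for the baseline.

A \emph{barrier of height} $G=w_1-w_0>0$ is a function $W=\max_iW_i$, with
finitely many smooth pieces $W_i$, such that
\begin{equation}\label{barrier}
\E_{\nu^0_H}\exp\langle\nabla W_i(H),g(H,b;A,R)\rangle<1
\end{equation}
whenever $H\in K$, $b\in[0,\bar b]$ and $W_i(H)=W(H)\in[w_0,w_1]$. We call such
a piece \emph{active}.

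A \emph{control} is a family of laws $\nu_H$ for $(A,R)$, each a mixture of
finitely many fixed laws with weights Lipschitz on $K$, together with a
continuous \emph{cost rate} $\kappa(H)\ge\KL(\nu_H|\nu^0_H)$. It defines the
equation
\begin{equation}\label{ode}
\dot H=\E_{\nu_H}\,g(H,b(\tau);A,R),
\end{equation}
which leaves $K$ invariant. A point $x$ is \emph{steered to a closed set $S$ at
cost $c$} if there are a control and a time $T$ with the following property.
For every measurable $b(\cdot)$ with values in $[0,\bar b]$, the solution from
$x$ hits $S$ by time $T$, and $\int\kappa(H)\,d\tau\le c$ up to the hitting
time. The gradient flow is the control $\nu^0$ and has cost zero.

\begin{lemma}\label{lem:sel}
Let $W$ be a barrier of height $G$.
\begin{enumerate}
\item There are $C_*,\bar\rho>0$ such that the following holds if $H_s\in K$
and $\rho_s\le\bar\rho$. Given $\Fcal_s$, the probability that $\bar R$ stays
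at most $\bar b$ on $[s,t]$, and that $W(H_u)\le w_0$ and $W(H_v)>w_1$ for some
$s\le u<v\le t$, is at most $C_*\sum_{u=s}^te^{-G/\rho_u}$.
\item Let $S_1,S_2\subset K$ be compact, with $W<w_0$ on $S_2$. Suppose that
every critical point is steered to $S_1$ at cost $c_1$, that every point of
$S_1$ is steered to $S_2$ at cost $c_2$, and that
\begin{equation}\label{compare}
G\ge8(c_1+c_2)+32 .
\end{equation}
Put $N_\rho=\lfloor e^{G/(4\rho)}\rfloor$. There is a function $\eta$ with
$\lim_{\rho\to0}\eta(\rho)=0$ such that, if $H_s\in K$ and
$\rho_u\in[\rho,2\rho]$ for $s\le u\le s+N_\rho$, then
\[
\Pbb\Big(\max_{N_\rho/2\le u-s\le N_\rho}W(H_u)>w_1\Big)
\le\eta(\rho)+\Pbb\Big(\sup_{u\ge s}\bar R_u>\bar b\Big).
\]
\end{enumerate}
\end{lemma}

The proof is in the appendix. By \eqref{lln} the last probability tends to zero
as $s\to\infty$.

The third lemma is used in both directions of the threshold. At a critical
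point an arm can be a distance of order $\ell$ behind the leader. We show that
it needs to be oversampled only over a distance of order $\log M$, where $M$ is
polynomial in the parameters.

\begin{lemma}\label{lem:climb}
Let $d\in(0,1]$ and $M=320k^2\ell/(d\Delta)$. Assume
$\gamma\le(\Delta/k)^{16}$ and $M\gamma\le1$. Let $x$ be a critical point and
$j$ an arm with $x(j)\ge-1$. Let $\mu',\mu''$ be laws on $[0,1]$ with means
$q',q''$ such that
\[
q'\ge q_1,\qquad q'\ge\Delta+\max_{a\ne j}q_a,\qquad q''\ge\bar b+d,
\]
and $\KL(\mu'|\mu_j)\le\kappa_0$, $\KL(\mu''|\mu_j)\le\log M$. Then $x$ is
steered to $\Ocal_j$ at cost
\[
32(\log M)^2/d+12\,\kappa_0\,\ell/\Delta .
\]
\end{lemma}

\begin{proof}
Put $D_a(H)=H(j)-H(a)$, $\zeta(H)=\min_{a\ne j}(D_a(H)-D_a(x))$ and
\[
\lambda(H)=\min(M\pi_j,1)\cdot\min\big((\log M+1-\zeta)_+,1\big).
\]
With probability $\lambda$ the control plays $j$ with a reward of law $\mu''$.
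Otherwise it plays $\Pi_H$ on the bandit in which $\mu_j$ is replaced by
$\mu'$; let $V'$ be the mean reward of that bandit. Equation \eqref{ode} reads
\begin{equation}\label{ode2}
\dot H=(1-\lambda)\nabla V'(H)+\lambda(q''-b)(e_j-\pi)-\gamma H .
\end{equation}
The choice of the arm contributes to the divergence at most
$(\pi_j+\lambda)\log(1+\lambda/\pi_j)\le\lambda+\lambda\log(1+M)$. By
convexity, the reward contributes at most
$(1-\lambda)\pi_j\kappa_0+\lambda\log M$. So we may take
$\kappa=(1-\lambda)\pi_j\kappa_0+4\lambda\log M$.

Let $H\notin\Ocal_j$. Then $\pi_j\le1/2$ and $\zeta<\max x-x(j)\le3\ell$. Put
$v=V(x)$ and $r(H)=\sum_{a\ne j}e^{-D_a(H)}|q_a-v|$. Lemma~\ref{lem:crit} gives
$r(x)\le6k$ and $\Pi_x(j)\ge\gamma/(3k)$. Since
$(1-\pi_j)/\pi_j=\sum_{a\ne j}e^{-D_a}$, it follows that
\begin{equation}\label{rpi}
r(H)\le6ke^{-\zeta},\qquad\gamma\le6ke^{-\zeta}\pi_j .
\end{equation}
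We have $\partial_jV'\ge\pi_j(1-\pi_j)\Delta\ge\pi_j\Delta/2$. As $q'\ge v$,
for $a\ne j$
\[
\partial_aV'=\pi_a(1-\pi_a)(q_a-v)-\pi_a\sum_{i\ne a,j}\pi_i(q_i-v)
-\pi_a\pi_j(q'-v)\le\pi_j\,r .
\]
If $a$ attains the minimum in $\zeta$ then $D_a\le4k\ell+3\ell\le6k\ell$. Split
the term $\gamma D_a$ with weights $1-\lambda$ and $\lambda$, and use
\eqref{rpi}:
\[
\dot D_a\ge(1-\lambda)\pi_j\big(\Delta/2-40k^2\ell e^{-\zeta}\big)
+\lambda\big(d/2-6k\ell\gamma\big).
\]
Here $6k\ell\gamma\le d/8$ and $40k^2\ell=Md\Delta/8$. If $\zeta\ge\log M$, the
first bracket is at least $\Delta/4$. If $0\le\zeta\le\log M$, then
$(1-\lambda)M\pi_j\le\lambda$, so the subtracted part of the first term is at
most $\lambda d/8$. In both cases the right derivative of $\zeta$ satisfies
\[
\dot\zeta\ge(1-\lambda)\pi_j\Delta/4+\lambda d/4 .
\]
Thus $\zeta$ increases from $0$, at a speed that is bounded below by
\eqref{rpi}, and $\Ocal_j$ is reached in bounded time with $\zeta\le3\ell$.
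Integration gives $\int(1-\lambda)\pi_j\le12\ell/\Delta$. Since $\lambda=0$ for
$\zeta\ge\log M+1$, it also gives $\int\lambda\le8(\log M)/d$. The bound on the
cost follows.
\qed\end{proof}

\subsection{A bandit on which the wrong arm is selected}

Fix $\eps=10^{-7}$ and consider the following bandit:
\begin{equation}\label{example}
\begin{array}{l}
\text{arm $1$ pays $2(\eps+\Delta)$ or $0$, each with probability $1/2$;}\\
\text{arm $2$ pays $1$ with probability $\eps$, and $0$ otherwise;}\\
\text{arms $3,\dots,k$ pay $0$.}
\end{array}
\end{equation}
Its means are $(\eps+\Delta,\eps,0,\dots,0)$, and $\sigma^2\ge\eps^2$. Let
$\Bcal=\{H:\Pi_H(2)\ge1-\gamma^{1/3}\}$.

\begin{proposition}\label{prop:neg}
There is an absolute constant $k_0$ such that the following holds for the
bandit \eqref{example} and every $H_0$, provided that
\[
k\ge k_0,\qquad k^{-1/2}\le\Delta\le\eps^2,\qquad
(\log k)^2\le\log(1/\gamma)\le k^{2/3}.
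\]
\begin{enumerate}
\item $\Lcal$ has a unique maximizer $H_*$, and
$\Pi_{H_*}(1)\ge1-\sqrt\gamma$.
\item Let the steps be admissible with $\sum_te^{-1/\rho_t}<\infty$, for
instance $\rho_t=\beta_1/(1+\beta_2t)$. Then, with positive probability,
$H_t\in\Bcal$ for all large $t$.
\end{enumerate}
Suppose in addition that $\log(1/\gamma)\le\eps^2(\log k)^2/\Delta$.
\begin{enumerate}\setcounter{enumi}{2}
\item For constant steps,
$\lim_{\rho\to0}\liminf_{t\to\infty}\Pbb(H_t\in\Bcal)=1$.
\item For all admissible steps, $\limsup_{t\to\infty}\Pbb(H_t\in\Bcal)>0$.
In particular $H_t$ does not converge to $H_*$ in probability, even if
$H_0=H_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $k$ large, and the constants in $O(\cdot)$ are absolute. Note that
$\gamma\le k^{-n}$ is smaller than any fixed power of $1/k$. In particular
lemma~\ref{lem:crit} applies and gives {\bf item 1}. We set $\bar b=2\eps$,
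$m=k-2$ and $\beta=\sum_{a\ge3}\pi_a$.

\smallskip\noindent{\bf The barrier}: Define
\[
X=H(1)-\frac1m\sum_{a\ge3}H(a),\qquad Y=\log\frac\beta{\pi_2},\qquad
Y_0=\log(\gamma k^{3/4}),
\]
\[
G=\frac{n^2}{600\eps},\qquad p_X=\frac n{30\eps},\qquad
p_Y=\frac{4G}\ell,\qquad W=p_XX_++p_Y(Y-Y_0)_+ .
\]
Observe that $p_X=O(n)$ and $k^{-2/3}\le\eps p_Y\le1/150$. We claim that $W$ is
a barrier with $w_0=G$ and $w_1=2G$.

On $\{W\le2G\}$ we have $X\le n/10$ and $Y\le Y_0+\ell/2$. Using Jensen's
inequality for the first bound, we get
\begin{equation}\label{intrap}
\pi_1\le\beta e^X/m\le2\beta k^{-9/10},\qquad\beta\le k^{3/4}\sqrt\gamma .
\end{equation}
Hence $\{W\le2G\}\subset\Bcal$.

The pieces of $W$ are $\alpha_XX+\alpha_Y(Y-Y_0)$ with $\alpha_X\in\{0,p_X\}$
and $\alpha_Y\in\{0,p_Y\}$. Write $\tilde\pi_a=\pi_a/\beta$ for $a\ge3$. The
gradient $\xi$ of a piece is
\[
\xi(1)=\alpha_X,\qquad\xi(2)=-\alpha_Y,\qquad
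\xi(a)=-\alpha_X/m+\alpha_Y\tilde\pi_a\quad(a\ge3).
\]
Let $y=(R-b)\langle\xi,e_A-\pi\rangle$. We have $|\partial_1V|\le\pi_1$,
$\partial_2V=\pi_2(\eps\beta-\Delta\pi_1)$, and $-\pi_a\le\partial_aV\le0$ for
$a\ge3$. With \eqref{intrap} this gives
\[
\E y=\langle\xi,\nabla V\rangle\le-\eps\alpha_Y\beta/2+O(n\beta k^{-9/10}).
\]
Next we bound $\E\varphi(y)$, where $\varphi(y)=e^y-1-y$, arm by arm. We use
$\langle\xi,e_a-\pi\rangle=\xi(a)-\xi(2)+O(n\beta)$.
\begin{itemize}
\item For $A=1$ we have $|R-b|\le3\eps$, so $|y|\le n/10+1$. As
$\varphi(y)\le e^{|y|}$, the contribution is
$O(\pi_1k^{1/10})=O(\beta k^{-4/5})$.
\item For $A=2$ we have $y=O(n\beta)$, so the contribution is
$O(n^2\beta^2)=O(\beta/k)$.
\item For $A\ge3$ we have $|y|\le4\eps\alpha_Y+O(n/k)\le1$. Hence
$\varphi(y)\le y^2\le32\eps^2\alpha_Y^2+O(1/k)\le\eps\alpha_Y/4+O(1/k)$. These
arms have total probability $\beta$.
\end{itemize}
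Finally $\langle\nabla X,H\rangle=X$, and $\langle\nabla Y,H\rangle$ equals $Y$
minus the entropy of $\tilde\pi$, which is at least $Y-n$. Therefore
\begin{equation}\label{ham}
\log\E e^{\langle\xi,g\rangle}\le
\beta\big(-\eps\alpha_Y/4+O(k^{-4/5})\big)
-\gamma\alpha_XX+\gamma\alpha_Y(n-Y).
\end{equation}

Let the piece be active, so that $\alpha_XX\ge0$. If $\alpha_Y=p_Y$, then
$Y\ge Y_0\ge-\ell$ and $\beta\ge\gamma k^{3/4}/2$. The right hand side of
\eqref{ham} is then at most
\[
p_Y(-\eps\beta/8+2\gamma\ell)\le\gamma p_Y(-\eps k^{3/4}/16+2k^{2/3})<0 .
\]
If $\alpha_Y=0$, then $\beta\le\gamma k^{3/4}$ and $\alpha_XX=W\ge G$. The
right hand side is then at most $\gamma(O(k^{-1/20})-G)<0$. This proves the
claim.

\smallskip\noindent{\bf The entrance cost}: Put $z=H(1)+H(2)$. Consider the
plane $H(3)=\dots=H(k)=-z/m$ and its compact subset
\[
\Ecal=\{H\text{ in the plane}:\ H(1)\ge-1,\ H(2)\ge-1,\ 0.9\ell\le z\le4\ell\}
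\subset K .
\]
We will use the gradient flow and two controls. All three preserve the plane,
and on it they satisfy
\[
\dot z=\beta\,[(1-\lambda)V'+\lambda(1-b)]-\gamma z .
\]
Here $\lambda\in[0,1]$, and $V'$ is the mean reward of a bandit whose first two
means are at least $\eps/2$. So the bracket lies in $[(1-\beta)\eps/2,1]$.

Suppose $H(1),H(2)\ge-1$. If $0\le z\le0.9\ell$, the largest coordinate is
$H(1)$ or $H(2)$ and is at most $z+1$, while $H(3)\ge-1$. Hence
$1-\beta\ge1/k$ and $\beta\ge\gamma^{0.9}/(8k)$. If $z=4\ell$, then
$\beta\le k\gamma^2$. Consequently
\begin{equation}\label{zsign}
\dot z>0\ \text{ for }0\le z\le0.9\ell,\qquad\dot z<0\ \text{ for }z=4\ell .
\end{equation}

Let $x$ be a critical point. The map $y\mapsto ye^{-y}$ is increasing for
$y\le0$, so \eqref{crit} shows that $x(3)=\dots=x(k)<0$ and $x(2)\ge x(3)$. By
lemma~\ref{lem:crit}, $x$ lies in the plane, with $x(1)>0$, $0<z\le4\ell$ and
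$x(2)\ge-4\ell/m\ge-1$. Then \eqref{zsign} forces $x\in\Ecal$.

Apply lemma~\ref{lem:climb} with $j=2$ and $d=1/2$. Take for $\mu'$ the
Bernoulli law of mean $\eps+2\Delta$, and for $\mu''$ the Dirac mass at $1$.
Then $1/\eps\le M\le k^4$. Bounding $\KL$ by the $\chi^2$ divergence, we may
take $\kappa_0=8\Delta^2/\eps$. Along \eqref{ode2}, $H(2)$ increases whenever
it is negative, and $H(1)\ge z/2$ until $\Ocal_2$ is reached. With
\eqref{zsign} this keeps the path in $\Ecal$. So $x$ is steered to
$S_1=\Ecal\cap\Ocal_2$ at cost $c_1=1024n^2+96\Delta\ell/\eps$.

From $S_1$ we steer to $S_2=\Ecal\cap\{H(1)\le1\}$. The control plays $\Pi_H$,
with the success probability of arm $1$ lowered to $1/2-\Delta/q_1$. This arm
then has mean $\eps-\Delta$, and we may take $\kappa=4\pi_1\Delta^2/\eps^2$.
Equation \eqref{ode} becomes the gradient flow of a bandit whose best arm is
$2$, so it preserves $\Ocal_2$ as in lemma~\ref{lem:crit}. While $H(1)\ge1$,
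the path stays in $\Ecal$ and $H(2)\ge0.45\ell$. Thus
$\beta\le k\gamma^{0.45}\le\Delta/12$ and $\pi_2\ge1/3$, and
\[
\dot H(1)=\pi_1\big(-\Delta\pi_2+(\eps-\Delta)\beta\big)-\gamma H(1)
\le-\pi_1\Delta/4-\gamma .
\]
Initially $H(1)\le2\ell$. So $S_2$ is reached in bounded time with
$\int\pi_1\le8\ell/\Delta$, at cost $c_2=32\Delta\ell/\eps^2$. On $S_2$ we have
$X\le2$ and $Y\le n+1-0.9\ell\le Y_0+\ell/8$, hence $W\le2p_X+G/2<G$.

\smallskip\noindent{\bf Item 2}: We prove it under the weaker assumption
$\sum_te^{-G/\rho_t}<\infty$. Let $\vartheta\in(0,\eps/2)$ solve
$\vartheta(1-\vartheta)=2\gamma\ell$. Let $\Qbb$ be the law under which the
pairs $(A_t,R_t)$ are independent, equal to $(2,1)$ with probability
$\vartheta$ and to each $(a,0)$, $a\ge3$, with probability $(1-\vartheta)/m$.
Under $\Qbb$ we have $\bar R_t\to\vartheta$, and the conditional mean of $g$ is
\[
\gamma(H^\infty-H_t)+O(|\bar R_t-\vartheta|),\qquad
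H^\infty=2\ell\Big(e_2-\frac1m\sum_{a\ge3}e_a\Big)\in S_2 .
\]
So $d_t=\E_\Qbb\|H_t-H^\infty\|^2$ satisfies
$d_{t+1}\le(1-2\gamma\rho_t)d_t+o(\rho_t)$, and tends to zero. For every large
$s$ the event $\{W(H_s)<G,\ \bar R_s\le\eps\}$ thus has positive probability
under $\Qbb$. The same is true under $\Pbb$, because $\Qbb\ll\Pbb$ on
$\Fcal_s$.

Condition on this event. By Azuma's inequality, the baseline later exceeds
$2\eps$ with probability at most $\sum_{t\ge s}e^{-\eps^2t/8}$. By item 1 of
lemma~\ref{lem:sel}, the iterates later leave $\{W\le2G\}$ with probability at
most $\sum_{t\ge s}(e^{-\eps^2t/8}+C_*e^{-G/\rho_t})$. This is less than $1$
for large $s$.

\smallskip\noindent{\bf Item 3}: If $\Delta\ell\le\eps^2n^2$ then
$c_1+c_2\le1152n^2$, while $G>16000n^2$. So \eqref{compare} holds. Item 2 of
lemma~\ref{lem:sel}, with $s=t-N_\rho$, gives
$\liminf_t\Pbb(H_t\in\Bcal)\ge1-\eta(\rho)$.

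\smallskip\noindent{\bf Item 4}: The case $\sum_te^{-G/\rho_t}<\infty$ was
treated in item 2, so assume that the series diverges. For $\rho=2^{-i}$
consider the finite interval $J_i=\{t:\rho\le\rho_t<2\rho\}$. If it has at most
$N_\rho$ points, it contributes at most $e^{-G2^i/4}$ to the series. Hence
infinitely many $J_i$ have more than $N_\rho$ points. Item 2 of
lemma~\ref{lem:sel}, applied in these intervals, gives
$\limsup_t\Pbb(H_t\in\Bcal)=1$.
\qed\end{proof}

\subsection{Convergence for smaller $\gamma$}

We now show that the counterexample cannot be pushed further, except for
constant factors.

\begin{proposition}\label{prop:pos}
There is an absolute constant $C$ with the following property. Consider any
bandit with rewards in $[0,1]$ and $\sigma^2>0$, and assume
\begin{equation}\label{cond}
\log\frac1\gamma\ \ge\ \frac C{\sigma^2\Delta}
\Big(\log\frac k{\sigma^2\Delta}\Big)^2 .
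\end{equation}
\begin{enumerate}
\item Property \eqref{C} holds.
\item If the steps are admissible with $\rho_t\le2\rho_{2t}$ and
$\rho_t\log t\to\infty$, then $\E\|H_t-H_*\|^2\to0$ for every $H_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $L=\log(k/(\sigma^2\Delta))>2$ and write $\ell=yL^2/(\sigma^2\Delta)$ with
$y\ge C$. Take $d=\sigma^2/2$ and $\bar b=q_1+d$, which is at most $1$ because
$\sigma^2\le q_1(1-q_1)$. The constant of lemma~\ref{lem:climb} is
$M=640\,yL^2e^{2L}$, so $\log M=O(L\log y)$. For large $C$ we thus have
$\gamma\le(\Delta/k)^{16}$ and $M\gamma\le1$.

\smallskip\noindent{\bf The barrier}: Let $u=1-\pi_1$, $U=\log(u/\pi_1)$,
$p=\Delta/24$ and $W=pU$. Take $w_0=-p\ell/2$ and $w_1=-p\ell/4$. Between these
levels $\sqrt\gamma/2\le u\le\gamma^{1/4}\le\Delta/2$, so $V\ge q_a$ for
$a\ne1$. We have $\nabla U=\tilde\pi-e_1$, where $\tilde\pi$ is now $\pi$
conditioned on $a\ne1$. Therefore
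\[
\langle\nabla U,\nabla V\rangle\le-\pi_1(q_1-V)\le-\Delta u/2,\qquad
-\langle\nabla U,H\rangle\le n-U\le\ell .
\]
Moreover $|\langle\nabla U,e_a-\pi\rangle|$ is at most $2u$ for $a=1$ and at
most $2$ otherwise. Its second moment under $\pi$ is thus at most $6u$. From
$e^x\le1+x+x^2$ for $|x|\le1$, and then \eqref{small}, we obtain
\[
\log\E e^{\langle\nabla W,g\rangle}\le-p\Delta u/2+6p^2u+p\gamma\ell
\le p\,(\gamma\ell-\Delta\sqrt\gamma/8)<0 .
\]
So $W$ is a barrier of height $G=\Delta\ell/96=yL^2/(96\sigma^2)$.

\smallskip\noindent{\bf The entrance cost}: Apply lemma~\ref{lem:climb} with
$j=1$, $\mu'=\mu_1$, $\kappa_0=0$ and $\mu''(dr)=(1+r-q_1)\mu_1(dr)$. The law
$\mu''$ has mean $q_1+\sigma^2=\bar b+d$, and its density with respect to
$\mu_1$ is at most $2$. So all critical points are steered to
$S_1=\Ocal_1\cap K$ at cost $c_1=O(L^2(\log y)^2/\sigma^2)$. By
lemma~\ref{lem:crit}, $W(H_*)<w_0$, and the gradient flow steers $S_1$ to a
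small closed ball $S_2$ around $H_*$ at cost zero. Since $(\log y)^2/y\to0$,
inequality \eqref{compare} holds for large $C$.

\smallskip\noindent{\bf Items 1 and 2}: Fix $\delta>0$. Choose $T$ such that
the gradient flow from $\Ocal_1\cap K$ is within $\delta$ of $H_*$ at all times
after $T$. For large $t$ put $\rho=\rho_t$ and $s=t-N_\rho$. In both items
$N_\rho=t^{o(1)}$, so $s\ge t/2$ and the steps on $[s,t]$ lie in
$[\rho,2\rho]$.

Let $t'=t-\lceil T/\rho\rceil$, which is at least $s+N_\rho/2$ for small
$\rho$. Since $\{W\le w_1\}\subset\Ocal_1$, lemma~\ref{lem:sel} gives
$H_{t'}\in\Ocal_1\cap K$ with probability at least $1-\eta(\rho)-o(1)$ as
$t\to\infty$. By the tracking estimate \eqref{track} of the appendix, used with
$\nu=\nu^0$ on $[t',t]$, the iterates then stay within $\delta$ of the gradient
flow, except with a probability that vanishes with $\rho$. So
$\|H_t-H_*\|\le2\delta$ with probability tending to one, in the limit
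considered in either item. As $K$ is bounded and $\delta$ is arbitrary, both
items follow.
\qed\end{proof}

\subsection{The threshold and the limit $\gamma\to0$}

Consider the $k$-armed bandits with rewards in $[0,1]$, gap at least $\Delta$
and $\sigma^2\ge\eps^2$. Let $\gamma_*(k,\Delta)$ be the supremum of the
$\gamma_0$ such that \eqref{C} holds for all these bandits and all
$0<\gamma\le\gamma_0$.

\begin{corollary}\label{cor}
There are absolute constants $c,C',k_0>0$ such that:
\begin{enumerate}
\item For $k\ge k_0$ and $k^{-1/2}\le\Delta\le c$,
\[
c\,\frac{(\log k)^2}\Delta\ \le\ \log\frac1{\gamma_*(k,\Delta)}\ \le\
C'\,\frac{(\log k)^2}\Delta .
\]
\item For every small enough $\gamma$ there is a bandit with at most
$\exp\sqrt{\log(1/\gamma)}$ arms for which $V(H_*)\ge q_1-\sqrt\gamma$, and yet
$\limsup_t\E R_t\le q_1-c$ for every $H_0$ and all small constant steps.
\end{enumerate}
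\end{corollary}

\begin{proof}
In item 1, the upper bound is proposition~\ref{prop:pos}, as the right hand
side of \eqref{cond} decreases in $\sigma^2\Delta$. The lower bound is item 3
of proposition~\ref{prop:neg} with $\ell=\eps^2n^2/\Delta\in[n^2,k^{2/3}]$. For
item 2 use the same proposition with $k=\lfloor e^{\sqrt\ell}\rfloor$ and
$\Delta=\eps^2/2$, noting that $n^2\le\ell\le2n^2$.
\qed\end{proof}

\begin{remark}
The threshold does not mark the disappearance of the trap. For the bandit
\eqref{example} with $C'n^2/\Delta\le\ell\le k^{2/3}$, both
proposition~\ref{prop:pos} and item 2 of proposition~\ref{prop:neg} apply. The
steps $1/\sqrt{\log(t+2)}$ then lead to $H_*$, while the linear decay of
\cite[proposition 2]{at24} stays on arm $2$ with positive probability.
\end{remark}

\subsection{Three arms are enough}

For $k=2$ a critical point has zero sum, and $D=H(1)-H(2)$ solves
$\gamma D=2\Delta\pi_1\pi_2$. The right hand side is positive, and decreasing
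for $D>0$, so the critical point is unique. The tracking argument above then
gives \eqref{C} for every $\gamma>0$. With three arms the wrong selection
already occurs.

\begin{proposition}\label{prop:three}
Let arm $1$ always pay $\omega(1+\theta)$. Let arm $2$ pay $1$ with probability
$\omega^2$ and $\omega/(1+\omega)$ otherwise, and let arm $3$ pay $0$. Take
$\gamma=\theta\omega$. If $\theta>0$ is small, and $\omega>0$ is small
depending on $\theta$, then every maximizer of $\Lcal$ lies in $\Ocal_1$, but
for constant steps and every $H_0$
\[
\lim_{\rho\to0}\ \liminf_{t\to\infty}\
\Pbb\big(\Pi_{H_t}(2)\ge1-\theta^{1/3}\big)=1 .
\]
\end{proposition}

\begin{proof}
The means are $\omega(1+\theta,1,0)$, so $F=\nabla\Lcal/\omega$ and the
critical set do not depend on $\omega$. Maximizers lie in $\Ocal_1$ by the
exchange argument of lemma~\ref{lem:crit}. Take $\bar b=2\omega$,
$h=\frac25\log(1/\theta)$ and $W=\max(H(1),H(3),h-H(2))$. On $\{W\le2\}$ we
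have $\pi_1,\pi_3\le e^4\theta^{2/5}$, so $\pi_2\ge1-\theta^{1/3}$. On
$K\cap\{W\le2\}$ we also use $|\sum_aH(a)|\le1$:
\begin{itemize}
\item If $H(3)\ge1$, then $F(3)\le-\theta$.
\item If $H(1)\ge1$, then $H(3)\le2-h$, and
$F(1)\le\pi_1(\theta+2\pi_3)-\theta\le O(\theta^{6/5})-\theta$.
\item If $h-H(2)\ge1$, then $H(3)\ge-2-h$, and
$F(2)=\pi_2(\pi_3-\theta\pi_1)-\theta H(2)\ge\theta^{4/5}/(4e)-\theta(1+h)$.
\end{itemize}
So $\langle\nabla W_i,F\rangle\le-\theta/2$ whenever $W_i=W\in[1,2]$.

All three pieces satisfy $\langle\nabla W_i,e_2-\pi\rangle\le0$. Replacing the
reward $1$ by $\omega/(1+\omega)$ can therefore only increase
$y=\langle\nabla W_i,g\rangle/\omega$. After this replacement $|y|\le3$ and
$\E y\le-\theta/2+\omega\le-\theta/4$. With $p=\theta/72$ we get
$\E e^{py}\le1-p\theta/4+9p^2<1$. Hence $pW/\omega$ is a barrier between the
levels $p/\omega$ and $2p/\omega$, of height $G=p/\omega$.

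As a control, raise the probability of the reward $1$ until arm $2$ has mean
$\Lambda\omega$, where $\Lambda>1$. The cost rate is at most
$\Lambda\omega\log(\Lambda/\omega)$. In the time variable $\Lambda\omega\tau$,
equation \eqref{ode} does not depend on $\omega$ or $b$, and as
$\Lambda\to\infty$ it tends to $H'=\pi_2(e_2-\pi)$, locally uniformly. Along
this limit equation $\sum_aH(a)$ is constant, and $e^{-H(1)}$ and $e^{-H(3)}$
have the same derivative $\pi_2/Z>0$. They tend to infinity, since otherwise
the path would be bounded and this derivative bounded below. Thus
$W\to-\infty$.

By compactness there are $\Lambda$ and $T$, depending only on $\theta$, such
that every critical point is steered to $K\cap\{W\le1/2\}$ at cost
$T\log(\Lambda/\omega)$. This is $o(G)$ as $\omega\to0$. Lemma~\ref{lem:sel},
with this set as both $S_1$ and $S_2$, concludes the proof.
\qed\end{proof}

\begin{remark}
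For constant steps we used only that the baseline is $\Fcal_t$-measurable, lies
in $[0,1]$ and satisfies \eqref{lln}. These results therefore also hold without
a baseline. In that setting the unregularized algorithm finds the best arm of
proposition~\ref{prop:three} almost surely, for every constant step
\cite[theorem 2]{mei}. The failure is thus due to the penalty.
\end{remark}

\section{Summary and discussion}\label{sec:disc}

We asked how far the convergence theorem of \cite{at24} extends to small
regularization. The answer comes from comparing two costs. Leaving the best arm
costs at least a multiple of $\Delta\log(1/\gamma)$, because noise must
overcome the gap over the whole distance between the preferences. Returning to
it costs about $(\log k)^2$ in the worst case, because it must be oversampled
by a power of $k$ until its preference has gained about $\log k$. When the
first cost dominates, the algorithm selects $H_*$
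(proposition~\ref{prop:pos}). Otherwise an arm with rare large rewards can win
(proposition~\ref{prop:neg}). In particular, the near optimality of $H_*$ for
small $\gamma$ does not pass to the algorithm uniformly in $k$, even when $k$
is smaller than any power of $1/\gamma$.

The results have several limits. They are asymptotic in the step, and the
proofs use time windows that are exponential in $1/\rho$. The constants, $k_0$
included, are far from optimized. We thus make no claim about short runs such
as the experiments of \cite{at24}. The counterexamples satisfy the moment
hypothesis of \cite{at24}, but proposition~\ref{prop:pos} needs bounded rewards
and $\sigma^2>0$. The optimal dependence on $\sigma^2$, the threshold for gaps
below $k^{-1/2}$ and the threshold for Gaussian rewards remain open.

\appendix
\section{Appendix: proof of lemma~\ref{lem:sel}}

From time $s$ on, replace the baseline by $\min(\bar R_u,\bar b)$. The modified
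process coincides with \eqref{alg} until $\bar R$ exceeds $\bar b$. So it is
enough to treat baselines in $[0,\bar b]$. Constants below may depend on the
bandit, $\gamma$, $W$ and the controls, but not on the steps. Recall that $g$
is bounded on $K$.

\smallskip\noindent{\bf Item 1}: By compactness there is $\delta\in(0,1)$ such
that the expectation in \eqref{barrier} is at most $e^{-\delta}$ whenever
$H\in K$, $W(H)\in[w_0,w_1]$ and $W_i(H)\ge W(H)-\delta$. Fix $u\ge s$ and let
$\Phi=\sum_ie^{W_i/\rho_u}$. Take $v\ge u$ with $W(H_v)\in[w_0,w_1]$, and put
$\alpha=\rho_v/\rho_u\le1$. The formula of Taylor and the inequality of Jensen
give
\[
\E\big[e^{(W_i(H_{v+1})-W_i(H_v))/\rho_u}\,\big|\,\Fcal_v\big]\le
e^{C\alpha\rho_v}\,
\E\big[e^{\langle\nabla W_i(H_v),g\rangle}\,\big|\,\Fcal_v\big]^\alpha .
\]
For small $\bar\rho$ this is at most $1-\alpha\delta/4$ for the pieces with
$W_i(H_v)\ge W(H_v)-\delta$, and at most $1+C\alpha$ for the others. Hence
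\[
\E[\Phi(H_{v+1})|\Fcal_v]-\Phi(H_v)\le
\alpha\,e^{W(H_v)/\rho_u}\big(-\delta/4+Ce^{-\delta/\rho_u}\big)\le0 .
\]
If $W(H_u)\le w_0$, then $\Phi(H_{u+1})\le C_*e^{w_0/\rho_u}$. Stop at the
first $v>u$ with $W(H_v)\notin(w_0,w_1]$. By optional stopping, $W(H_v)>w_1$
has probability at most $C_*e^{-G/\rho_u}$. Every crossing from $w_0$ to $w_1$
contains such an excursion, so summing over $u$ proves the item.

\smallskip\noindent{\bf Tracking}: Suppose that the outcomes are drawn from a
control $\nu$, with steps in $[\rho,2\rho]$, and let
$\tau_u=\sum_{s\le v<u}\rho_v$. Let $h$ solve \eqref{ode} from $x\in K$, where
$b(\tau)$ is the baseline of time $u$ for $\tau\in[\tau_u,\tau_{u+1})$. Over
$T/\rho$ steps the martingale $\sum_v\rho_v(g-\E[g|\Fcal_v])$ has second moment
$O(\rho)$. Doob's inequality, and Gronwall's lemma applied to each path, give
\begin{equation}\label{track}
\E\Big[\max_{0\le u-s\le T/\rho}\|H_u-h(\tau_u)\|^2\,\Big|\,\Fcal_s\Big]
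\le C_T\big(\|H_s-x\|^2+\rho\big).
\end{equation}
For $\nu=\nu^0$ the path $h$ is the gradient flow, and \eqref{track} holds for
any baseline in $[0,1]$.

\smallskip\noindent{\bf Item 2}: Suppose that each point of a compact set
$S\subset K$ is steered to a closed set $S'$ at cost $c$, and let
$U'\supset S'$ be open. We claim that there are an open set $U\supset S$ and a
time $T$ such that, for small $\rho$, steps in $[\rho,2\rho]$ and
$H_s\in U\cap K$,
\begin{equation}\label{enter}
\Pbb\big(H_u\in U'\text{ for some }u\in[s,s+T/\rho]\,\big|\,\Fcal_s\big)
\ge\tfrac14e^{-2(c+1)/\rho}.
\end{equation}
By compactness it suffices to treat $H_s$ near a single point $x\in S$. Let
$\Qbb$ be the law under which the outcomes are drawn from the control of $x$ up
to a stopping time, and from $\nu^0$ afterwards. The stopping time is the first
$u$ at which $H_u\in U'$, or $u-s=\lfloor T/\rho\rfloor$, or
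$\sum_{v=s}^u\rho_v\kappa(H_v)>c+1$. The chain rule gives
$\KL(\Qbb|\Pbb)\le(c+1)/\rho$.

The set $U'$ contains a uniform neighborhood of $S'\cap K$, and $\kappa$ is
uniformly continuous on $K$. So by \eqref{track} the event $E$ in \eqref{enter}
has $\Qbb(E)\ge1/2$ when $\rho$ and $\|H_s-x\|$ are small. The data processing
inequality gives $\Qbb(E)\log(1/\Pbb(E))\le\KL(\Qbb|\Pbb)+\log2$, which proves
\eqref{enter}. The bound extends to stopping times $s$ by conditioning on their
value.

We use the claim three times. With target $\{W<w_0\}$ it gives a neighborhood
$U_1$ of $S_1$. With target $U_1$ it gives a neighborhood $U_0$ of the critical
set. Finally, the gradient flow steers all of $K$, at cost zero, to a closed
neighborhood of the critical set contained in $U_0$. Thus for some $T'$,
whatever the past, the process enters $\{W<w_0\}$ within $T'/\rho$ steps with
probability at least
\[
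4^{-3}e^{-2(c_1+c_2+3)/\rho}\ \ge\ 4^{-3}e^{2/\rho}e^{-G/(4\rho)},
\]
where we used \eqref{compare}. The first half of the window allows at least
$\lfloor\rho N_\rho/(2T')\rfloor$ successive attempts. The probability that
they all fail therefore tends to zero with $\rho$. By item 1, the probability
of a later crossing to $\{W>w_1\}$ within the window is at most
$C_*(N_\rho+1)e^{-G/(2\rho)}$, which also tends to zero. \qed

\begin{thebibliography}{10}
\bibitem{at24} Ani\c{t}a, \c{S}.-L., Turinici, G.: Convergence of a L2
regularized policy gradient algorithm for the Multi Armed Bandit.
arXiv:2402.06388 (2024)
\bibitem{at26} Ani\c{t}a, \c{S}.-L., Turinici, G.: Vanishing L2 regularization
for the softmax Multi Armed Bandit. arXiv:2605.03752 (2026)
\bibitem{azizian} Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P.:
What is the long-run distribution of stochastic gradient descent? A large
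deviations analysis. arXiv:2406.09241 (2024)
\bibitem{baudry} Baudry, D., Johnson, E., Vary, S., Pike-Burke, C.,
Rebeschini, P.: Does stochastic gradient really succeed for bandits? In:
NeurIPS (2025)
\bibitem{ellison} Ellison, G.: Basins of attraction, long-run stochastic
stability, and the speed of step-by-step evolution. Rev. Econ. Stud.
\textbf{67}, 17--45 (2000)
\bibitem{fw} Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical
Systems, 3rd edn. Springer (2012)
\bibitem{hajek} Hajek, B.: Cooling schedules for optimal annealing. Math. Oper.
Res. \textbf{13}, 311--329 (1988)
\bibitem{lattimore} Lattimore, T.: A diffusion analysis of policy gradient for
stochastic bandits. arXiv:2603.10219 (2026)
\bibitem{mei} Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A.,
Szepesv\'ari, C., Schuurmans, D.: Small steps no more: global convergence of
stochastic gradient bandits for arbitrary learning rates. In: NeurIPS (2024).
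arXiv:2502.07141
\bibitem{sutton} Sutton, R.S., Barto, A.G.: Reinforcement Learning: An
Introduction, 2nd edn. MIT Press (2018)
\end{thebibliography}
\end{document}
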